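# Minimax Deviances and the Limits of Loss Functions

Claude

*Autonomous unpublished manuscript*

Working paper, January 2027

**Abstract**

Bache (2010) obtains regression quantiles as the minimax point of an antisymmetric deviance. This paper asks which parameters can be obtained in that way, on convex sets of bounded densities that are open in the supremum norm. For a functional with values in $\mathbb R^k$ that is open and continuous under bounded convergence, three properties are shown to be equivalent: it has convex level sets, it is identified by $k$ estimating equations, and it has a deviance. No differentiability is assumed.

Loss functions cannot replace deviances, even with auxiliary parameters. Under positive densities and the necessary moment conditions, two-parameter deviances give the mean and median absolute deviations, CoVaR, marginal expected shortfall and, under a compliance condition, binary instrumental quantile regression. None of these is a function of a continuous minimiser of expected loss of any finite dimension. For the $j$th central moment, the least such dimension is exactly $j$.

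**Keywords:** Minimax estimation, estimating functions, quantile regression, elicitability, convex level sets
**JEL Classifications:** C13, C14, C21, C26

## 1. Introduction

Building on Li (1993, 1996), Bache (2010) estimates a $\tau$-quantile by comparing candidate values in pairs. His criterion is

$$D(y,\theta,\vartheta)=(\vartheta-\theta)\big[\tau-1\{y\le(\theta+\vartheta)/2\}\big],\tag{1}$$

whose sample mean is maximised over $\vartheta$ and then minimised over $\theta$. The attraction is that the underlying estimating function need not be a gradient. A quantile, however, also minimises the check loss of Koenker and Bassett (1978). The example therefore leaves open how far the minimax principle reaches, and whether it reaches further than minimisation. This paper answers both questions.

Osband (1985) observed that a minimiser of expected loss has convex level sets. For continuous, nowhere locally constant scalar functionals, this condition is also sufficient and yields an estimating function (Lambert et al., 2008; Steinwart et al., 2014). For vectors it does not guarantee a loss (Frongillo and Kash, 2015). Theorem 1 shows that, for continuous open functionals on the models of Section 2, the equivalence holds in every dimension once losses are replaced by deviances.

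A missing loss can sometimes be supplied by adding parameters, as when expected shortfall is paired with a quantile (Fissler and Ziegel, 2016). Frongillo and Kash (2021) study how many parameters are needed. The infinite lower bounds known to me, such as that for the mode (Dearborn and Frongillo, 2020), concern functionals that no finite system of estimating equations determines. Fissler and Hoga (2024) show that CoVaR and marginal expected shortfall have no loss when paired with the conditioning quantile, which does not exclude other auxiliary parameters.

Theorems 2–5 exclude every finite list of continuous auxiliary parameters, for these and several other functionals that solve just two estimating equations. No smoothness of the loss is required. Theorem 6 turns deviances into consistent regression estimators on compact classes of densities.

## 2. Notation and Definitions

Fix a probability space $(S,\mathscr A,\nu)$. Write $\langle p,f\rangle=\int pf\,d\nu$, let $\|\cdot\|$ be the norm of $L^\infty(\nu)$, and put
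$$E=\{v\in L^\infty(\nu):\langle v,1\rangle=0\}.$$
A *model* is a nonempty convex set $\mathcal P$ of probability densities that is open in $1+E$. The densities bounded away from zero and infinity form a model, and so does any small ball around one of them. The reference law $\nu$ is arbitrary.

A functional $T:\mathcal P\to\mathbb R^k$ has range $\Theta=T(\mathcal P)$ and level sets $F_\theta=T^{-1}(\theta)$. The following three kinds of function must be $\nu$-integrable in $s$. Nothing is assumed about their dependence on the parameters.

- A *loss* is a function $L(s,\theta)$ such that $T(p)$ is the unique minimiser of $\langle p,L(\cdot,\theta)\rangle$ over $\Theta$, for every $p\in\mathcal P$. If there is one, $T$ is an *M-functional*.
- An *estimating function* is an $\mathbb R^k$-valued function $G(s,\theta)$ such that $\langle p,G(\cdot,\theta)\rangle=0$ if and only if $\theta=T(p)$.
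- A *deviance* is a function $D(s,\theta,\vartheta)=-D(s,\vartheta,\theta)$ such that $\langle p,D(\cdot,T(p),\vartheta)\rangle<0$ for all $\vartheta\ne T(p)$.

For a deviance,

$$T(p)=\operatorname*{arg\,min}_{\theta\in\Theta}\ \sup_{\vartheta\in\Theta}\ \langle p,D(\cdot,\theta,\vartheta)\rangle,\tag{2}$$

because the supremum is zero at $T(p)$ and positive elsewhere. Every loss gives the deviance $L(s,\theta)-L(s,\vartheta)$.

Call $T$ *mixture continuous* if it is continuous on the intersection of $\mathcal P$ with each finite-dimensional affine subspace. Call it *regular* if the following stronger conditions hold.

(r1) $T(p_n)\to T(p)$ whenever $p_n,p\in\mathcal P$ are uniformly bounded and $p_n\to p$ almost everywhere.

(r2) $T$ maps open sets to open sets.

Continuity in total variation implies (r1). Condition (r2) says that all $k$ coordinates can be varied freely near each density.

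The *M-dimension* of $T$, written $\operatorname{mdim}T$, is the least $m$ such that $T=\psi\circ\Gamma$ for some mixture continuous M-functional $\Gamma:\mathcal P\to\mathbb R^m$ and some map $\psi$. It is infinite if there is no such $m$. This is elicitation complexity, in the sense of Frongillo and Kash (2021), relative to mixture continuous functionals. Some restriction on $\Gamma$ is needed, since one real number can encode a distribution on $\mathbb R$. A lower bound proved on a model holds on every larger class of distributions.

## 3. Convex Level Sets and the Minimax Criterion

Suppose that $T$ has convex level sets. The directions in which it is locally constant at $p$ form the set

$$N_p=\{v\in E:\ T(p+\varepsilon v)=T(p-\varepsilon v)=T(p)\text{ for some }\varepsilon>0\}.\tag{3}$$

The next proposition replaces differentiability in all that follows. Its use of antipodal points resembles that in the theory of nonlinear widths (DeVore et al., 1989).

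**Proposition: Finite codimension of level sets.** If $T:\mathcal P\to\mathbb R^k$ is mixture continuous and has convex level sets, then each $N_p$ is a linear subspace of codimension at most $k$ in $E$.

*Proof.* The set $\{v:p\pm v\in F_{T(p)}\}$ is convex and symmetric, so the cone $N_p$ that it generates is a subspace. Take a small sphere about zero in any $(k+1)$-dimensional subspace of $E$. By the Borsuk–Ulam theorem, it contains a point $v$ with $T(p+v)=T(p-v)$. Convexity of the level set makes this common value equal to $T(p)$. Thus $N_p$ meets every $(k+1)$-dimensional subspace nontrivially. □

**Theorem 1. Existence of estimating functions and deviances:** For a regular functional $T:\mathcal P\to\mathbb R^k$ on a model, the following are equivalent.

(i) The level sets of $T$ are convex.

(ii) $T$ has an estimating function $G$.

(iii) $T$ has a deviance.

When they hold, the deviance can be taken to have the form

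$$D(s,\theta,\vartheta)=a(\theta,\vartheta)^\top G(s,\theta)-a(\vartheta,\theta)^\top G(s,\vartheta),\qquad a(\theta,\vartheta)\in\mathbb R^k.\tag{4}$$

*Proof.* **(iii) implies (i).** By (2), $F_\theta$ consists of the $p\in\mathcal P$ with $\langle p,D(\cdot,\theta,\vartheta)\rangle\le0$ for every $\vartheta$. This set is convex.

**(ii) implies (iii).** For $\theta\ne\vartheta$, consider
$$\{\langle p,G(\cdot,\theta)\rangle:p\in F_\vartheta\}\subset\mathbb R^k.$$
This set is convex and omits zero. Since $F_\vartheta$ is the intersection of $\mathcal P$ with an affine subspace, every segment in $F_\vartheta$ can be prolonged at both ends. The displayed set is therefore relatively open. Hence some linear form $a(\theta,\vartheta)$ is strictly positive on it (Rockafellar, 1970, Theorem 11.2).

Put $a(\theta,\theta)=0$. Then (4) is antisymmetric. If $T(p)=\theta\ne\vartheta$, its first term has mean zero and the subtracted term has positive mean.

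**(i) implies (ii).** Fix $\theta$, write $F=F_\theta$, and let $\Lambda$ be the linear span of $F-F$. Clearly $N_p\subset\Lambda$ for each $p\in F$.

*Step 1: for $p\in F$, the space $N_p$ is weak-star closed, and $F$ contains a neighbourhood of $p$ in $p+N_p$.* Choose $\varepsilon$ so that the closed $\varepsilon$-ball about $p$ lies in $\mathcal P$, and let
$$C=\{v\in E:\|v\|\le\varepsilon,\ p\pm v\in F\}.$$
By (r1) and passage to almost everywhere convergent subsequences, $C$ is closed in $L^1$. Being convex, it is an intersection of half-spaces defined by bounded functions. It is thus weak-star closed in $L^\infty$, and so weak-star compact.

By the Proposition, $E=N_p\oplus A$ with $A$ finite-dimensional. The sum of $C$ and the closed unit ball of $A$ is closed, convex, symmetric and absorbing in $E$. By Baire's theorem it contains a closed ball about zero, of radius $\delta>0$ say.

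As the sum $N_p\oplus A$ is direct, every $v\in N_p$ with $\|v\|\le\delta$ belongs to $C$. This proves the second claim. It also shows that the closed $\delta$-ball of $N_p$ is weak-star compact. The Krein–Šmulian theorem gives the first claim.

*Step 2: $\Lambda$ has codimension at least $k$.* Start from any $p_0\in F$. There are finitely many $p_1,\dots,p_J\in F$ such that $\Lambda$ is spanned by $N_{p_0}$ and the differences $p_j-p_0$. The barycentre $p$ of $p_0,\dots,p_J$ then satisfies $N_p=\Lambda$.

Write $E=\Lambda\oplus A$ and suppose that $\dim A<k$. By Step 1, for small $\delta$ the set
$$\mathcal O=\{p+v+b:\ v\in\Lambda,\ b\in A,\ \|v\|<\delta,\ \|b\|<\delta\}$$
is open and has its closure in $\mathcal P$. Moreover, a point of that closure lies in $F$ exactly when $b=0$.

By (r2), the correspondence $\vartheta\mapsto\operatorname{cl}(F_\vartheta\cap\mathcal O)$ is lower semicontinuous on the open set $T(\mathcal O)$. Its values are nonempty, closed and convex. Such a correspondence from a metric space to a Banach space has a continuous selection (Michael, 1956). We obtain continuous maps $v(\vartheta)\in\Lambda$ and $b(\vartheta)\in A$ with
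$$T\big(p+v(\vartheta)+b(\vartheta)\big)=\vartheta.$$

Let $\Sigma$ be a small sphere about $\theta$. On $\Sigma$ we have $b(\vartheta)\ne0$, which already rules out $A=\{0\}$. Otherwise, the homotopy
$$(\vartheta,t)\mapsto T\big(p+t\,v(\vartheta)+b(\vartheta)\big),\qquad 0\le t\le1,$$
never takes the value $\theta$. At $t=1$ it is the inclusion of $\Sigma$ in $\mathbb R^k\setminus\{\theta\}$, which is nonzero on homology in degree $k-1$. At $t=0$ it factors through a punctured ball of $A$, whose homology in that degree vanishes. This is a contradiction.

*Step 3: construction of $G$.* By Step 2 and the Proposition, $N_p=\Lambda$ for every $p\in F$, and the codimension is exactly $k$. Fix $p\in F$ and take $p'\in\mathcal P\cap(p+\Lambda)$. The intersection of $F$ with the segment $[p,p']$ is nonempty, closed and relatively open, so it is the whole segment. Hence $F=\mathcal P\cap(p+\Lambda)$.

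Since $\Lambda$ is weak-star closed, it equals $\{v\in E:\langle v,g\rangle=0\}$ for some $g\in L^1(\nu)^k$. Take $G(\cdot,\theta)=g-\langle p,g\rangle$. □

In particular, every regular M-functional solves a system of $k$ estimating equations, however rough its loss may be. Openness cannot be omitted here. The positive part of a mean has convex level sets, but its zero set can be a half-space, which no estimating equation describes.

## 4. Behaviour of loss functions

Minimisation forces an additional property on the level sets. In any family of parallel slices of the model, the same directions of constancy must recur from slice to slice. In this section, $N_p$ is the space (3) for the M-functional $\Gamma$.

**Theorem 2. Parallel level sets:** Let $\Gamma:\mathcal P\to\mathbb R^m$ be a mixture continuous M-functional. Take $\bar p\in\mathcal P$, a subspace $K\subset E$, and $w_1,\dots,w_d\in E$. Define
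$$\mathcal P_t=\mathcal P\cap(\bar p+t\cdot w+K),\qquad t\in\mathbb R^d.$$
Let $r$ be the largest codimension of $N_p\cap K$ in $K$ for $p\in\bigcup_t\mathcal P_t$. Then $r\le m$. Moreover, there are an open ball $U\subset\mathbb R^d$, points $p_t\in\mathcal P_t$ for $t\in U$, and a subspace $N$ of codimension at most $r$ in $K$, such that
$$N\subset N_{p_t}\quad\text{for every }t\in U.$$

*Proof.* An M-functional has convex level sets, so $r\le m$ by the Proposition. If $r=0$, take $N=K$. Assume now that $r\ge1$.

*Step 1: the minimal risk.* Put $R(p)=\min_\gamma\langle p,L(\cdot,\gamma)\rangle$. This function is finite and concave, and hence mixture continuous. We claim that

$$v\in N_p\iff \varepsilon\mapsto R(p+\varepsilon v)\text{ is affine near }0.\tag{5}$$

The forward implication is immediate. For the converse, let $\gamma=\Gamma(p)$. The difference $\langle p+\varepsilon v,L(\cdot,\gamma)\rangle-R(p+\varepsilon v)$ is nonnegative, affine near zero, and zero at zero. It therefore vanishes near zero, and uniqueness of the minimiser gives $v\in N_p$.

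*Step 2: a partial Legendre transform.* We may assume that $\bar p$ attains the codimension $r$, since moving $\bar p$ to such a point only translates $t$. Write $K=(N_{\bar p}\cap K)\oplus A$ and identify $A$ with $\mathbb R^r$. Let $B\subset A$ be a closed ball about zero with $\bar p+B\subset\mathcal P$.

If $0=\sum\alpha_ia_i$ is a convex combination of points of $\partial B$ with positive weights, then
$$\sum\alpha_iR(\bar p+a_i)<R(\bar p).$$
Indeed, equality would make $R(\bar p+\cdot)$ affine on the convex hull of the $a_i$. That hull contains $\pm\varepsilon a_1$ for small $\varepsilon$, so (5) would give $a_1\in N_{\bar p}$.

The compact convex hull of $\{(a,R(\bar p+a)):a\in\partial B\}$ can thus be strictly separated from the ray $\{0\}\times[R(\bar p),\infty)$. The separating hyperplane is not vertical, because $\partial B$ is symmetric. So some $u_0\in\mathbb R^r$ satisfies
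$$R(\bar p)>\max_{a\in\partial B}\{R(\bar p+a)-u_0\cdot a\}.$$
Choose open balls $U\ni0$ and $O\ni u_0$ such that $\bar p+t\cdot w+B\subset\mathcal P$ and

$$R(\bar p+t\cdot w)>\max_{a\in\partial B}\{R(\bar p+t\cdot w+a)-u\cdot a\}\tag{6}$$

for all $(t,u)$ in the closure of $U\times O$. Define
$$c(t,u)=\max_{a\in B}\{R(\bar p+t\cdot w+a)-u\cdot a\}.$$
The convex function $c(0,\cdot)$ is differentiable at some $u_*\in O$. Let $a_t$ be a maximiser at $(t,u_*)$, and set
$$p_t=\bar p+t\cdot w+a_t,\qquad N=N_{p_0}\cap K.$$
The codimension of $N$ in $K$ is at most $r$.

Fix $v\in N$. It remains to show that $v\in N_{p_t}$ for each $t\in U$. Put
$$H(t,u,\varepsilon)=\max_{a\in B}\{R(\bar p+t\cdot w+a+\varepsilon v)-u\cdot a\}.$$
By (6) and compactness, there is an open interval $I\ni0$ such that $H$ is defined on $U\times O\times I$ and all maximisers are interior to $B$. The function $H$ is concave in $(t,\varepsilon)$ and convex in $u$.

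*Step 3: $H$ is affine in $\varepsilon$.* At any $(t,u,\varepsilon)$, choose an extreme point $a$ of the compact convex set of maximisers. Let $p=\bar p+t\cdot w+a+\varepsilon v\in\mathcal P_t$.

We have $N_p\cap A=\{0\}$. Otherwise the objective would be affine, and hence constant, on a segment centred at $a$, contrary to extremality. Since $\dim A=r$ and $r$ is maximal, it follows that $K=(N_p\cap K)\oplus A$.

Write $v=v'+b$ with $v'\in N_p$ and $b\in A$. For small $|\eta|$,
$$H(t,u,\varepsilon+\eta)\ge R(p+\eta v')-u\cdot(a-\eta b).$$
The right side is affine in $\eta$ by (5), and equality holds at $\eta=0$. Concavity of the left side forces equality near zero. Thus $H$ is locally affine in $\varepsilon$ throughout $I$, and
$$H(t,u,\varepsilon)=c(t,u)+\varepsilon\,\sigma(t,u).$$

*Step 4: $\sigma$ does not depend on $t$.* Fix $u$ and convolve in $t$ with a smooth probability kernel of small support. The result is smooth, concave in $(t,\varepsilon)$, and affine in $\varepsilon$. A negative semidefinite matrix with a zero diagonal entry has zeros in that entire row. The mixed derivatives therefore vanish, and the smoothed $\sigma$ is constant in $t$. Shrinking the kernel gives

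$$H(t,u,\varepsilon)=c(t,u)+\varepsilon\,\sigma(u).\tag{7}$$

*Step 5: conclusion.* Since $v\in N_{p_0}$, we have $R(p_0+\varepsilon v)=R(p_0)+\varepsilon\kappa$ for some $\kappa$ and all small $|\varepsilon|$. Evaluating the objective at $a_0$ gives
$$c(0,u)+\varepsilon\sigma(u)\ge c(0,u_*)-(u-u_*)\cdot a_0+\varepsilon\kappa.$$
The gradient of $c(0,\cdot)$ at $u_*$ is $-a_0$. Applying the inequality with both signs of one fixed small $\varepsilon$ yields $\sigma(u)=\kappa+o(|u-u_*|)$.

By (7), the convex functions $H(t,\cdot,\varepsilon)$ and $c(t,\cdot)$ consequently have the same directional derivatives at $u_*$, and so the same subdifferential. These subdifferentials are the negatives of the respective sets of maximisers (Rockafellar, 1970, Theorem 23.5). Hence $a_t$ is a maximiser for every $\varepsilon\in I$, and
$$R(p_t+\varepsilon v)=H(t,u_*,\varepsilon)+u_*\cdot a_t$$
is affine in $\varepsilon$. By (5), $v\in N_{p_t}$. □

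Using a Legendre transform to study functions that are affine along flats is classical in the geometry of developable surfaces; compare Hartman and Nirenberg (1959).

Continuity of $\Gamma$ entered only through the bound on the codimension of $N_p$. That bound also holds if $\Gamma$ has an estimating function. All lower bounds below therefore apply equally to the identifiable auxiliary functionals considered by Frongillo and Kash (2021).

We next express Theorem 2 as a condition on estimating equations.

**Theorem 3. A necessary condition for finite M-dimension:** Let $T$ have the estimating function $G=(G_1,\dots,G_k)$. Suppose that $T$ is norm continuous at $\bar p$, and that $\theta\mapsto G_1(\cdot,\theta)\in L^1$ is continuous and nonzero at $\bar\theta=T(\bar p)$. Let $W$ be a neighbourhood of $\bar\theta$ in $\Theta$. Let $\mathcal G$ be the closed span in $L^1$ of the constants and the functions $G_1(\cdot,\theta)$, $\theta\in W$.

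If $\operatorname{mdim}T=m<\infty$, there is an infinite set $W'\subset W$ such that:

(i) the functions $G_1(\cdot,\theta)$, $\theta\in W'$, are distinct;

(ii) the functions $G_j(\cdot,\theta)$, for $j\le k$ and $\theta\in W'$, span at most $m$ dimensions modulo $\mathcal G$.

*Proof.* Let $T=\psi\circ\Gamma$ as in the definition of M-dimension. The function $G_1(\cdot,\bar\theta)$ is nonzero and has mean zero under $\bar p$, so it is not constant. Choose $w\in E$ with $\langle w,G_1(\cdot,\bar\theta)\rangle\ne0$. Shrink $\mathcal P$ to a ball about $\bar p$ on which $T(p)\in W$ and $\langle w,G_1(\cdot,T(p))\rangle\ne0$.

Apply Theorem 2 with $d=1$ and with $K$ the annihilator of $\mathcal G$. Put $\theta_t=T(p_t)$ and $W'=\{\theta_t:t\in U\}$. The first estimating equation reads
$$\langle\bar p,G_1(\cdot,\theta_t)\rangle+t\,\langle w,G_1(\cdot,\theta_t)\rangle=0.$$
Thus $G_1(\cdot,\theta_t)$ determines $t$, which proves (i).

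For $v\in N$, the functional $T$ is locally constant along $v$ at $p_t$, so $\langle v,G_j(\cdot,\theta_t)\rangle=0$. As linear forms on $K$, the functions $G_j(\cdot,\theta_t)$ therefore span at most $m$ dimensions. By the Hahn–Banach theorem, an integrable function that annihilates $K$ belongs to $\mathcal G$. This proves (ii). □

When the first equations define means, a more precise bound is available.

**Theorem 4. M-dimension of plug-in moments:** Let $1,h_1,\dots,h_d$ be linearly independent in $L^1$, and put $\lambda(p)=\langle p,h\rangle$. Let $T(p)=\langle p,\phi(\cdot,\lambda(p))\rangle$, where each $\phi(\cdot,t)$ is integrable. For nonempty open $U\subset\lambda(\mathcal P)$, define
$$\delta(U)=\dim\operatorname{span}\{1,h_1,\dots,h_d,\ \phi(\cdot,t):t\in U\}-1.$$
Then
$$\min_U\delta(U)\le\operatorname{mdim}(\lambda,T)\le\delta(\lambda(\mathcal P)).$$
The same bounds hold for $\operatorname{mdim}T$ if $\lambda$ is constant on every segment on which $T$ is constant.

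*Proof.* For the upper bound, suppose that the span for $U=\lambda(\mathcal P)$ is finite-dimensional, and let $b$ be a basis of it modulo constants. The mean of $b$ determines $(\lambda,T)$ and has the loss $|\gamma|^2-2\gamma^\top b(s)$.

For the lower bound, let $\Gamma$ have dimension $m$ and determine the functional in question. Put $K=\{v\in E:\langle v,h\rangle=0\}$. Under either hypothesis, $N_p\subset K$ for all $p$, so $r\le m-d$ in Theorem 2.

Apply that theorem with $w_1,\dots,w_d\in E$ dual to $h_1,\dots,h_d$. The resulting $N$ has codimension at most $m$ in $E$. It annihilates $1$, $h$ and every $\phi(\cdot,\lambda(p_t))$. The values $\lambda(p_t)=\lambda(\bar p)+t$ fill an open ball, and $\delta$ is at most $m$ on that ball. □

## 5. Examples: Dispersion, systemic risk and instruments

In examples (a)–(e), $\nu$ has an everywhere positive Lebesgue density on $\mathbb R$ or $\mathbb R^2$, the displayed functions are assumed integrable, and $\mathcal P$ is any model. Fix $\tau,\alpha\in(0,1)$. The parameter is $\theta=(q,c)$, and $c$ is the quantity named.

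| | Quantity $c$ | $G_1$ | $G_2$ |
|---|---|---|---|
| (a) | Mean absolute deviation about the mean | $y-q$ | $\lvert y-q\rvert-c$ |
| (b) | Median absolute deviation about the median | $\tfrac12-1\{y\le q\}$ | $\tfrac12-1\{\lvert y-q\rvert\le c\}$ |
| (c) | Marginal expected shortfall | $\tau-1\{x\le q\}$ | $1\{x>q\}(y-c)$ |
| (d) | CoVaR | $\tau-1\{x\le q\}$ | $1\{x>q\}(\alpha-1\{y\le c\})$ |
| (e) | $j$th central moment, $j\ge2$ | $y-q$ | $(y-q)^j-c$ |

Example (f) is the instrumental quantile regression of Chernozhukov and Hansen (2005), with treatment $x$ and instrument $z$ in $\{1,2\}$. The parameter $\theta=(\theta_1,\theta_2)$ solves the equations given by
$$G_l(s,\theta)=1\{z=l\}\big[\tau-1\{y\le\theta_x\}\big],\qquad l=1,2.$$
Assume that, under $\nu$, the response has a positive density on $\mathbb R$ in each of the four cells, the equations have a solution, and $\nu(z=x\mid y,x)\ge2/3$. The model is any sufficiently small ball about the density $1$.

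**Theorem 5. Deviances without losses:** In each of (a)–(f), the pair $\theta$ is a well-defined, norm continuous functional with a deviance. The M-dimension of $c$ is infinite in (a)–(d) and equals $j$ in (e). In (f), the M-dimension of the pair $\theta$ is infinite.

*Proof.* *Deviances in (a)–(e).* The mean of $G$ is jointly continuous in $(p,\theta)$. Each component crosses zero once, strictly and downwards, in its own parameter. This gives existence, uniqueness and continuity. With $\eta=(\theta+\vartheta)/2$, it also shows that

$$D=(\vartheta_1-\theta_1)G_1(s,\eta)+1\{\vartheta_1=\theta_1\}(\vartheta_2-\theta_2)G_2(s,\eta)\tag{8}$$

is a deviance. This formula combines (1) with the lexicographic comparison of Fissler and Hoga (2024).

*The deviance in (f).* If $\|p-1\|<1/3$, then under $p$ the event $z=x$ has conditional probability above one half given $(y,x)$. Let $\theta$ solve the equations under $p$, and take $\eta\ne\theta$. Write $\pi_{il}$ for the probability that $x=i$, $z=l$ and $y$ lies between $\theta_i$ and $\eta_i$. Subtracting the equations at $\theta$ gives

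$$\sum_l\operatorname{sgn}(\eta_l-\theta_l)\langle p,G_l(\cdot,\eta)\rangle\le-(\pi_{11}-\pi_{12})-(\pi_{22}-\pi_{21})<0.\tag{9}$$

So the solution is unique. The bound stays away from zero outside any neighbourhood of $\theta$, and replacing $p$ by $p'$ on the left changes it by at most $\|p'-p\|$. Solutions for nearby densities must therefore lie near $\theta$.

Such solutions exist by Brouwer's theorem, because $\langle p',G(\cdot,\eta)\rangle$ never points radially outwards on a fixed circle about $\theta$ when $p'$ is close to $p$. Finally, (9) shows that

$$D=\operatorname{sgn}(\vartheta_z-\theta_z)\big[\tau-1\{y\le(\theta_x+\vartheta_x)/2\}\big]\tag{10}$$

is a deviance.

*Infinite M-dimension.* In (a)–(d), $q$ is itself a continuous M-functional. If $\Gamma$ determines $c$, then adding the two losses shows that $(\Gamma,q)$ is an M-functional, and it determines $\theta$. It suffices, then, to treat $\theta$. We show in each case that an infinite set $W'$ satisfying (i) of Theorem 3 must violate (ii). In (a)–(d), the points of such a set have distinct values of $q$.

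In (a), $\mathcal G$ consists of affine functions. The functions $|y-q|$ have distinct kinks and are linearly independent modulo $\mathcal G$.

In (b), choose $W$ so that $|q-\bar q|<\bar c/4$ and $|c-\bar c|<\bar c/4$. Members of $\mathcal G$ are constant on each of the two half-lines $|y-\bar q|>\bar c/4$. The function $G_2$ jumps at $q-c$ in the left half-line and at $q+c$ in the right. As $q$ takes infinitely many values, so does one of these endpoints. The span modulo $\mathcal G$ is infinite-dimensional.

In (c) and (d), members of $\mathcal G$ depend on $x$ alone. Consider a nontrivial finite combination of the functions $G_2(\cdot,\theta)$, $\theta\in W'$. On a strip just to the right of the smallest $q$ with a nonzero coefficient, only that term is present. It depends on $y$, so the combination is not in $\mathcal G$.

In (f), members of $\mathcal G$ are constant on $\{z=2\}$. Some coordinate $\theta_i$ takes infinitely many values on $W'$. On the cell $\{x=i,z=2\}$, the corresponding functions $G_2$ jump at distinct points. They are independent modulo constants.

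*Central moments.* Along $p+\varepsilon v$, the $j$th central moment is a polynomial in $\varepsilon$. Its coefficient of $\varepsilon^j$ is $(-1)^{j-1}(j-1)\langle v,y\rangle^j$. The mean is therefore constant on any segment on which this moment is constant. As $t$ ranges over any interval, the functions $(y-t)^j$ span all polynomials of degree at most $j$. Theorem 4 applies with $\delta(U)=j$ for every $U$. □

The separation does not depend on the discontinuity of (8). In example (a), the direct vector version of (1),
$$D(y,\theta,\vartheta)=(\vartheta-\theta)^\top G\big(y,(\theta+\vartheta)/2\big),$$
is a continuous deviance. To see this, let $\theta$ be the true value and put $\Delta=(\vartheta-\theta)/2$. Under any law with a finite mean,
$$\mathbb E\,D(y,\theta,\vartheta)\le2\big(-\Delta_1^2-\Delta_2^2+|\Delta_1\Delta_2|\big)\le-\tfrac14|\vartheta-\theta|^2.$$

## 6. Estimating regression models by minimax

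A fixed choice of instruments can lose the identification contained in a conditional moment restriction (Domínguez and Lobato, 2004). A deviance preserves it, since its sign is correct at each value of the covariate. On compact classes the deviance can also be chosen continuous, and openness of $T$ is unnecessary.

The construction below is in the tradition of estimation from pairwise tests; see Baraud (2021). The consistency argument follows Li (1996) and Bache (2010).

**Theorem 6. Consistency in regression:** Let $\mathcal Q$ be a convex, $L^1$-compact set of densities. Let $T:\mathcal Q\to\mathbb R^k$ be $L^1$-continuous with convex level sets. Then $T$ has a bounded deviance $D$ on $\mathcal Q$ that is continuous in $(\theta,\vartheta)$.

Suppose further that $(y_i,x_i)$ are independent and identically distributed, with conditional densities $p_x\in\mathcal Q$, and that:

(i) $\mu(x,\beta)\in T(\mathcal Q)$ is measurable in $x$ and continuous in $\beta$ on a compact metric space;

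(ii) $T(p_x)=\mu(x,\beta_0)$ almost surely;

(iii) $\mu(x,\beta)\ne\mu(x,\beta_0)$ with positive probability whenever $\beta\ne\beta_0$.

Then any choice of
$$\hat\beta_n\in\operatorname*{arg\,min}_\beta\ \max_b\ \frac1n\sum_{i=1}^nD\big(y_i,\mu(x_i,\beta),\mu(x_i,b)\big)$$
converges to $\beta_0$ almost surely.

*Proof.* Distinct level sets $F_\theta$ and $F_\vartheta$ are disjoint, compact and convex. Hence there is a measurable $f$ with $|f|\le1$ whose mean is negative on $F_\theta$ and positive on $F_\vartheta$. By compactness of $\mathcal Q$ and continuity of $T$, the same $f$ works for all nearby pairs.

A locally finite partition of unity on $\{\theta\ne\vartheta\}$ combines these choices into a continuous family $f_{\theta,\vartheta}$ with the same properties. Put
$$D(\cdot,\theta,\vartheta)=|\theta-\vartheta|\,(f_{\theta,\vartheta}-f_{\vartheta,\theta}),$$
with $D=0$ on the diagonal. This is the required deviance.

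The summands of the sample criterion are bounded and continuous on a compact parameter space. The criterion thus converges uniformly, almost surely, to its continuous expectation $\bar D(\beta,b)$. Conditioning on $x$ and using (ii) and (iii) gives $\bar D(\beta_0,b)<0$ for $b\ne\beta_0$. So the continuous function $\max_b\bar D(\beta,b)$ vanishes at $\beta_0$, and elsewhere it is at least $\bar D(\beta,\beta_0)>0$. Uniform convergence now gives convergence of the minimisers. □

Convexity is also necessary for any estimator that tolerates arbitrary heterogeneity. Suppose an estimator is consistent for $\theta$ whenever the observations are independent with laws in $F_\theta$, whatever $\theta$ may be. Draw each law independently at random from $p,p'\in F_\theta$. The observations then form a random sample from a mixture of $p$ and $p'$, and by dominated convergence the estimator still tends to $\theta$ in probability. That mixture must therefore belong to $F_\theta$.

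## 7. Directions for further research

Theorem 1 makes no claim about how the deviance depends on its parameters, while Theorem 6 obtains continuity only on compact classes. A characterisation of the functionals that have a continuous deviance on an open model would join the two results.

Theorem 5 concerns a single fixed loss that is exactly minimised at the target throughout a model. It does not rule out two-step estimators or losses that change with the sample size. Efficiency and computation have not been treated either. In particular, it would be useful to know how much of the efficiency gap between M-estimators and estimating equations (Dimitriadis et al., 2020) a deviance can recover, and whether (10) has a practical counterpart for continuous treatments.
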